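\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\abs}[1]{\left\lvert #1\right\rvert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\title{A Borsuk--Ulam Theorem for Private and Stable Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Stability compares the outputs of an algorithm on two samples that differ in one record. We show that it also forces agreement on two samples that differ in every record. Given $n$ pairs of records, each $x\in\{-1,1\}^n$ splits them into complementary halves $S_x$ and $S_{-x}$. We prove that every $(\epsilon,\delta)$-differentially private algorithm $\M$ with outputs in the unit ball of a Hilbert space satisfies
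\[
\min_x\norm{\E\M(S_x)-\E\M(S_{-x})}_2\le 2\tanh(\epsilon/2)+8\delta\sqrt n .
\]
For $\delta=0$ this is exactly the bound for neighboring samples, and it is optimal for every $n$. The second term has the optimal order when $\delta\le1/n$. As consequences, two results about sums extend to arbitrary nonlinear statistics, up to logarithmic factors. The discrepancy lower bound for private estimation holds for every statistic and every norm, and Banaszczyk's vector balancing theorem holds for every map of bounded Euclidean sensitivity. The proof combines a winding number for matrices with a commutator estimate on the Rademacher cube.
\end{abstract}

\section{Introduction}\label{sec:introduction}

A stability assumption limits how far the output of an algorithm can move when one training record is replaced. Call two samples $S,S'$ of size $n$ neighbors if they differ in one record. A learning algorithm $A$ with loss $\ell$ is $\gamma$-uniformly stable \cite{be2002} if $\abs{\ell(A_S,z)-\ell(A_{S'},z)}\le\gamma$ for all neighbors and all test points $z$. A randomized algorithm $\M$ is $(\epsilon,\delta)$-differentially private \cite{dmns2006,dr2014} if, for all neighbors and all events $E$,
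\begin{equation}\label{eq:dp}
\Pp\{\M(S)\in E\}\le e^\epsilon\,\Pp\{\M(S')\in E\}+\delta .
\end{equation}

Generalization and cross-validation, however, involve two samples with no record in common. Following the two-copy construction of Nguyen-Cung and Nguyen \cite{nn2026}, fix $n$ pairs of records $(Z_i^+,Z_i^-)$. A sign vector $x\in\{-1,1\}^n$ selects the sample
\[
S_x=(Z_1^{x_1},\ldots,Z_n^{x_n}),
\]
and its antipode selects the other half, $S_{-x}$. For uniformly random $x$ and a fixed $z$, bounded differences give
\[
\abs{\ell(A_{S_x},z)-\ell(A_{S_{-x}},z)}\lesssim\gamma\sqrt n
\]
with constant probability, and the sample mean attains this order. The same factor $\sqrt n$ appears in the generalization bound of Bousquet and Elisseeff \cite{be2002}, where it turned out to be unnecessary. Feldman and Vondr\'ak \cite{fv2019} and Bousquet, Klochkov, and Zhivotovskiy \cite{bkz2020} reduced it to logarithms. These were removed in \cite{nn2026}: for i.i.d.\ data, losses in $[0,L]$, and $p\ge2$, the population and empirical risks satisfy
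\[
\norm{R(A_S)-R_{\mathrm{emp}}(A_S)}_{L_p}\lesssim p\gamma+L\sqrt{p/n}.
\]
Dewasurendra \cite{dew2026} showed that the resulting tail is sharp, and \cite{nn2026b} treats Hilbert-valued sums. All these bounds gain by averaging over the records. The two trained predictors can still be $\gamma\sqrt n$ apart. We ask whether a suitable choice of the split removes the factor $\sqrt n$ from the output itself.

When the output is a sum, this is the vector balancing problem. Banaszczyk \cite{ban1998} proved that, for vectors $v_j\in\R^m$ with $\norm{v_j}_2\le\beta$ and any norm on $\R^m$,
\begin{equation}\label{eq:ban}
\min_x\norm{\sum_{j=1}^nx_jv_j}\lesssim\beta\,\E\norm{G},
\end{equation}
where $G$ is a standard Gaussian vector. The Gram--Schmidt walk \cite{bdgl2019} samples signs for which the sum is $O(\beta)$-sub-Gaussian. For the maximum norm, Guo, Fang, and Lu \cite{gfl2026} recently obtained the bound $O(\beta)$ conjectured by Koml\'os. Discrepancy is also a standard source of lower bounds for privately answering linear queries \cite{mn2012,ntz2013}.

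The output of a learning algorithm is rarely a sum, and these arguments rely on additivity. The study of non-additive discrepancy was begun by Hollender, Manurangsi, Meka, and Suksompong \cite{hmms2025} and by Dupr\'e la Tour and Fujii \cite{df2025}. Using the Borsuk--Ulam theorem and independent rounding, they showed that $m$ functions on the cube, each with bounded differences $1$, admit a point with
\[
\max_{i\le m}\abs{f_i(x)-f_i(-x)}\lesssim\sqrt{m\log(2m)} .
\]
If each coordinate affects at most $d$ of the functions, \cite[Theorem~15]{hmms2025} gives $O((nd\log(nd))^{1/3})$. Sparse families of coverage functions are studied in \cite{arw2026}. The bounds for general functions are thus polynomial in the dimension or in the sample size, in contrast with \eqref{eq:ban}. Topological methods have also been applied to another notion of stability, list replicability \cite{ccmy2024}.

\paragraph{Our contribution.}
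We prove a Borsuk--Ulam theorem in which privacy replaces the usual restriction on the dimension. For every $(\epsilon,\delta)$-private algorithm with outputs in the unit ball of a Hilbert space, and for any $n$ pairs of records,
\begin{equation}\label{eq:intro-main}
\min_x\norm{\E\M(S_x)-\E\M(S_{-x})}_2\le2\tanh(\epsilon/2)+8\delta\sqrt n
\end{equation}
(Theorem~\ref{thm:main}). When $\delta=0$, the right-hand side is the largest distance that privacy allows between neighbors. So replacing all $n$ records, in a suitable way, costs no more than replacing one. By duality, there is a single random split under which every test of the output, fixed before the split is drawn, behaves almost identically on the two halves.

We derive two results for arbitrary maps $f:\{-1,1\}^n\to\R^m$. First, if $f$ can be privately estimated with error $\alpha$ in some norm, then $\norm{f(x)-f(-x)}\lesssim\alpha\log(2m)$ for some $x$ (Theorem~\ref{thm:norm}). This extends the discrepancy lower bound for privacy to all statistics. Second, suppose that flipping one coordinate moves $f$ by at most $\beta$ in Euclidean distance. Then, for every norm,
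\begin{equation}\label{eq:intro-ban}
\min_x\norm{f(x)-f(-x)}\lesssim\beta\,\E\norm{G}\,\log^{3/2}(2n),
\end{equation}
and for the maximum norm,
\begin{equation}\label{eq:intro-komlos}
\min_x\norm{f(x)-f(-x)}_\infty\lesssim\beta\sqrt{\log(2n)}\,\log(2m)
\end{equation}
(Theorem~\ref{thm:stable} and Corollary~\ref{cor:komlos}). Only the lengths of the increments of $f$ are restricted. Their directions and supports may depend on $x$ in any way. These bounds therefore apply to every learning algorithm whose parameter vector is stable (Corollary~\ref{cor:learning}).

Inequality \eqref{eq:intro-main} is sharp, but we do not know whether the logarithms in its consequences are needed. In \eqref{eq:intro-ban} and \eqref{eq:intro-komlos} they are unnecessary for sums. Our proofs establish existence and give no efficient way to find the split.

\paragraph{Proof outline.}
After symmetrization, the mean output $\mu(x)$ is an odd function on the cube. We encode it in a Hermitian matrix $B$ whose square is multiplication by $\norm{\mu(x)}_2^2$. We compare $B$ with a sphere of signed adjacency matrices $T(\xi)$ of the cube, each with square $I$. Such matrices appear in the work of Lust-Piquard \cite{lp1998} and in Huang's proof of the sensitivity conjecture \cite{huang2019}. The sphere has a nonzero winding number, a classical fact about Clifford modules \cite{abs1964}. Hence one of the segments from $T(\xi)$ to $B$ contains a singular matrix, and this bounds $\min_x\norm{\mu(x)}_2$ by half the norm of $TB+BT$. The scheme resembles the use of twisted Dirac operators by Gromov and Lawson \cite{gl1980}. The main step is to bound $TB+BT$ using privacy. We do this for one output value at a time, which is why the dimension never appears. General norms are then handled by a nonlinear map into Hilbert space, and deterministic stable algorithms by adding Gaussian noise.

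\section{Notations and Preliminaries}\label{sec:preliminaries}

We write $Q_n=\{-1,1\}^n$, and $x^{(j)}$ denotes $x$ with its $j$th sign reversed. Hilbert space norms are denoted by $\norm{\cdot}_2$ and operator norms by $\norm{\cdot}_{\op}$. Logarithms without a subscript are natural. A map $f:Q_n\to\R^m$ has $\ell_r$-sensitivity at most $\beta$ if $\norm{f(x)-f(x^{(j)})}_r\le\beta$ for all $x$ and $j$. In that case
\[
\Delta f(x)=f(x)-f(-x)
\]
is odd, has $\ell_r$-sensitivity at most $2\beta$, and satisfies $\norm{\Delta f(x)}_r\le n\beta$.

Once the pairs of records are fixed, an algorithm is a function of $x$, so we write $\M(x)$ for $\M(S_x)$. We call $\M$ \emph{$(\epsilon,\delta)$-private on $Q_n$} if \eqref{eq:dp} holds for every pair $x,x^{(j)}$. The expectation in $\E\M(x)$ is over the internal randomness of $\M$ only.

We use the following standard facts from \cite{dr2014}. Privacy is preserved by post-processing and by mixtures whose weights do not depend on the input. Two independent $(\epsilon,\delta)$-private algorithms are jointly $(2\epsilon,2\delta)$-private. If $f$ has $\ell_1$-sensitivity at most $\beta$, adding independent Laplace variables of scale $\beta/\epsilon$ to its coordinates is $(\epsilon,0)$-private. If $f$ has $\ell_2$-sensitivity at most $\beta$, $0<\epsilon<1$, and $\sigma>\beta\epsilon^{-1}\sqrt{2\log(1.25/\delta)}$, then $f(x)+\sigma G$ is $(\epsilon,\delta)$-private. Since $2\log125<10$, the last fact applies to the parameters
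\begin{equation}\label{eq:parameters}
\epsilon_0=\frac1{10},\qquad \delta_0=\frac1{100\sqrt n},\qquad \sigma=10\beta\sqrt{10+\log n}.
\end{equation}

We pass from single splits to random splits with the following form of the minimax theorem. All lemmas are proved in the appendix.

\begin{lemma}\label{lem:minimax}
Let $\mathcal G$ be a family of real functions on $Q_n$. Suppose that every finite convex combination of members of $\mathcal G$ has minimum at most $a$. Then there is a probability distribution $\nu$ on $Q_n$ with $\E_{x\sim\nu}\,g(x)\le a$ for all $g\in\mathcal G$.
\end{lemma}

\section{Main Result}\label{sec:main}

\begin{theorem}\label{thm:main}
Let $\M$ be $(\epsilon,\delta)$-private on $Q_n$, and set
\[
\theta=\tanh(\epsilon/2)+4\delta\sqrt n .
\]
\begin{enumerate}
\item[(a)] If $\M$ takes values in the unit ball of a separable real Hilbert space, then
\[
\min_{x\in Q_n}\norm{\E\M(x)-\E\M(-x)}_2\le2\theta .
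\]
\item[(b)] For an arbitrary measurable output space, there is a distribution $\nu$ on $Q_n$ such that every measurable test $\phi$ with values in $[0,1]$ satisfies
\[
\E_{x\sim\nu}\bigl(\E\phi(\M(x))-\E\phi(\M(-x))\bigr)^2\le\theta^2 .
\]
\end{enumerate}
\end{theorem}

Both terms of $\theta$ are needed. The algorithm that reports $x_1$ with probability $e^\epsilon/(1+e^\epsilon)$, and $-x_1$ otherwise, is $(\epsilon,0)$-private and gives equality in (a) and (b). For $\delta\le1/n$, consider the algorithm that outputs $x_j$ times the $j$th standard basis vector with probability $\delta$ for each $j$, and $0$ otherwise. It is $(0,\delta)$-private with mean $\delta x$, so the minimum in (a) is $2\delta\sqrt n$.

The next theorem is the corresponding statement for an arbitrary norm.

\begin{theorem}\label{thm:norm}
Let $f:Q_n\to\R^m$ be any map, let $\norm{\cdot}$ be any norm on $\R^m$, and let $\alpha>0$. Suppose that some $(\epsilon_0,\delta_0)$-private algorithm satisfies
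\begin{equation}\label{eq:accuracy}
\Pp\{\norm{\M(x)-f(x)}\le\alpha\}\ge\frac{19}{20}\qquad\text{for every }x\in Q_n .
\end{equation}
Then
\[
\min_{x\in Q_n}\norm{\Delta f(x)}\le4\alpha\,(7+\log_2m).
\]
\end{theorem}

For a statistic on a general data domain, Theorem~\ref{thm:norm} applies to every choice of the $n$ pairs. Each choice therefore gives a lower bound on the error of every private estimator.

\subsection{Reduction to an Anticommutator}\label{subsec:reduction}

Let $\M$ be as in Theorem~\ref{thm:main}(a). Replace $\M(x)$ by $\eta\M(\eta x)$, where $\eta$ is an independent uniform sign. This mixture is $(\epsilon,\delta)$-private, and its mean
\[
\mu(x)=\tfrac12\bigl(\E\M(x)-\E\M(-x)\bigr)
\]
is odd. We must show that $\min_x\norm{\mu(x)}_2\le\theta$. Projecting the output orthogonally onto the span of the vectors $\mu(x)$ does not change $\mu$. We may therefore assume that the outputs lie in the unit ball of $\R^d$ for some finite $d$. If $n$ is odd, we append one coordinate that the algorithm ignores. The resulting cube $Q_N$ has even dimension $N\in\{n,n+1\}$, and $\mu$ is still odd.

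Choose pairwise anticommuting Hermitian matrices $c_1,\ldots,c_{N+d}$ with $c_j^2=I$, acting on some $\mathbb C^K$. Tensor products of Pauli matrices provide such a family. For $y\in\R^d$, put
\[
C(y)=\sum_{a=1}^dy_a\,c_{N+a}.
\]
Then $C(y)^2=\norm y_2^2I$, and $C(y)$ anticommutes with $c_1,\ldots,c_N$.

Let $\mathcal V$ be the Hilbert space of functions $\omega:Q_N\to\mathbb C^K$, with $\norm\omega_2^2=\sum_x\norm{\omega(x)}_2^2$. Scalar functions on $Q_N$ and the matrices $C(y)$ act on $\mathcal V$ pointwise. Define Hermitian operators on $\mathcal V$ by
\[
(T_j\omega)(x)=c_j\,\omega(x^{(j)}),\qquad
T(\xi)=\sum_{j=1}^N\xi_jT_j,\qquad
(B\omega)(x)=C(\mu(x))\,\omega(x).
\]
The $T_j$ anticommute and square to the identity. Hence $T(\xi)^2=I$ for every unit vector $\xi\in\R^N$. Their product $\Gamma=T_1\cdots T_N$ acts by
\[
(\Gamma\omega)(x)=c_1\cdots c_N\,\omega(-x).
\]
Since $N$ is even, $c_1\cdots c_N$ commutes with every $C(y)$. Since $\mu$ is odd, it follows that $\Gamma B=-B\Gamma$. The next lemma is the only topological input to the proof.

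\begin{lemma}\label{lem:winding}
Let $N\ge2$ be even, and let $T_1,\ldots,T_N$ be pairwise anticommuting matrices with $T_j^2=I$. If a matrix $B$ anticommutes with $T_1\cdots T_N$, then
\[
(1-s)\sum_{j=1}^N\xi_jT_j+sB
\]
is singular for some unit vector $\xi\in\R^N$ and some $s\in[0,1]$.
\end{lemma}

Take $\xi$ and $s$ from the lemma, write $T=T(\xi)$, and let $\omega$ be a unit vector in the kernel. Since $T$ is invertible, $s>0$. Thus $B\omega=-\kappa T\omega$ with $\kappa=(1-s)/s\ge0$, and therefore
\[
\kappa^2=\norm{B\omega}_2^2=\sum_x\norm{\mu(x)}_2^2\norm{\omega(x)}_2^2,
\qquad
\ip{\omega}{(TB+BT)\omega}=-2\kappa .
\]
The first identity gives $\min_x\norm{\mu(x)}_2\le\kappa$. Together with the second, it yields
\begin{equation}\label{eq:reduction}
\min_x\norm{\mu(x)}_2\le\frac12\max_{\norm\xi_2=1}\norm{T(\xi)B+BT(\xi)}_{\op}.
\end{equation}

\subsection{The Privacy Estimate on the Rademacher Cube}\label{subsec:cube}

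Privacy now bounds the right-hand side of \eqref{eq:reduction}.

\begin{proposition}\label{prop:cube}
For every unit vector $\xi\in\R^N$,
\[
\norm{T(\xi)B+BT(\xi)}_{\op}\le2\theta .
\]
\end{proposition}

Fix $\xi$, and write $T=T(\xi)$ and $[T,p]=Tp-pT$. We will take $p(x)$ to be the density of one output value under the input $x$. The following lemma splits $[T,p]$ into a part controlled by $\epsilon$ and a remainder. The remainder lives on the edges where the likelihood ratio exceeds $e^\epsilon$.

\begin{lemma}\label{lem:commutator}
For every $p:Q_N\to[0,\infty)$, there is a decomposition
\[
[T,p]=\sqrt p\,H\sqrt p+W,\qquad \norm H_{\op}\le2\sinh(\epsilon/2),
\]
in which $(W\omega)(x)=\sum_j\xi_j\,\rho(x,x^{(j)})\,c_j\,\omega(x^{(j)})$ and
\begin{equation}\label{eq:rho}
\abs{\rho(x,x')}\le2\bigl(p(x')-e^\epsilon p(x)\bigr)_++2\bigl(p(x)-e^\epsilon p(x')\bigr)_+ .
\end{equation}
Both $H$ and $\rho$ are Borel functions of $p$.
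\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:cube}]
The operator $TB+BT$ is Hermitian, and it commutes with $T$ because $T^2=I$. Its norm is therefore attained at a unit vector $u$ that is an eigenvector of both operators. Replacing $\xi$ by $-\xi$ if necessary, assume that $Tu=u$. Then
\[
\norm{TB+BT}_{\op}=2\abs t,\qquad\text{where}\quad t=\ip u{Bu}\in[-1,1].
\]

Let $\lambda$ be the sum of the output distributions over all inputs. Let $p_y(x)$ be the density at $y$, with respect to $\lambda$, of the output distribution on input $x$. Put $v_y=C(y)u$. Since $C(y)$ anticommutes with $T$ and $\norm y_2\le1$, we have $Tv_y=-v_y$ and $\norm{v_y(x)}_2\le\norm{u(x)}_2$ for all $x$. The two eigenvalue equations give
\[
\ip u{[T,p_y]v_y}=2\ip u{p_yv_y},\qquad \ip u{[T,p_y]u}=0 .
\]
Moreover, $\int p_y\,\mathrm d\lambda=1$ and $\int p_yv_y\,\mathrm d\lambda=Bu$. With $w_y=v_y-tu$, we obtain
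\begin{equation}\label{eq:t-identity}
2t=\int\ip u{[T,p_y]w_y}\,\mathrm d\lambda(y).
\end{equation}
Apply Lemma~\ref{lem:commutator} to each $p_y$, and denote the resulting objects by $H_y$, $W_y$, and $\rho_y$.

We first bound the contribution of $H_y$. We have $\int\norm{\sqrt{p_y}\,u}_2^2\,\mathrm d\lambda=1$ and
\[
\int\norm{\sqrt{p_y}\,w_y}_2^2\,\mathrm d\lambda
=\int\norm{\sqrt{p_y}\,v_y}_2^2\,\mathrm d\lambda-2t^2+t^2\le1-t^2 .
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:main-part}
\int\abs{\ip{\sqrt{p_y}\,u}{H_y\sqrt{p_y}\,w_y}}\,\mathrm d\lambda\le2\sinh(\epsilon/2)\sqrt{1-t^2}.
\end{equation}

We next bound the contribution of $W_y$. For adjacent $x,x'$, apply \eqref{eq:dp} to the event $\{y:p_y(x')>e^\epsilon p_y(x)\}$. This gives $\int(p_y(x')-e^\epsilon p_y(x))_+\,\mathrm d\lambda\le\delta$, so \eqref{eq:rho} implies
\[
\int\abs{\rho_y(x,x')}\,\mathrm d\lambda\le4\delta .
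\]
Along the appended coordinate, if there is one, the densities agree and $\rho_y$ vanishes. Since $\norm{w_y(x)}_2\le2\norm{u(x)}_2$,
\begin{equation}\label{eq:remainder}
\int\abs{\ip u{W_yw_y}}\,\mathrm d\lambda
\le8\delta\sum_{j=1}^n\abs{\xi_j}\sum_x\norm{u(x)}_2\norm{u(x^{(j)})}_2
\le8\delta\sqrt n .
\end{equation}

Substituting \eqref{eq:main-part} and \eqref{eq:remainder} into \eqref{eq:t-identity} gives
\[
\abs t\le\sinh(\epsilon/2)\sqrt{1-t^2}+4\delta\sqrt n .
\]
If $\abs t\le\tanh(\epsilon/2)$, we are done. Otherwise $\sqrt{1-t^2}\le1/\cosh(\epsilon/2)$, and the last display gives $\abs t\le\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Part (a) follows from \eqref{eq:reduction} and Proposition~\ref{prop:cube}.

For (b), take tests $\phi_1,\ldots,\phi_r$ and nonnegative weights $\pi_1,\ldots,\pi_r$ with sum $1$. The vector with coordinates $\sqrt{\pi_i}\,(2\phi_i(\M(x))-1)$ is a post-processing of $\M(x)$ and lies in the unit ball of $\R^r$. By (a), some $x$ satisfies
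\[
\sum_{i=1}^r\pi_i\bigl(\E\phi_i(\M(x))-\E\phi_i(\M(-x))\bigr)^2\le\theta^2 .
\]
Lemma~\ref{lem:minimax} now provides $\nu$.
\end{proof}

\subsection{Transfer to General Norms}\label{subsec:transfer}

To apply Theorem~\ref{thm:main} in another norm, we post-process the output into a Hilbert space. The loss is logarithmic in an auxiliary Euclidean norm, which we are free to choose.

\begin{proposition}\label{prop:transfer}
Assume the hypotheses of Theorem~\ref{thm:norm}. Let $\abs\cdot$ be a norm on $\R^m$ induced by an inner product, with $\norm z\le\abs z$ for all $z$. Then some $x\in Q_n$ satisfies
\[
\frac{\norm{\Delta f(x)}}{2\alpha}\le4+2\log_2\left(1+\frac{\abs{\Delta f(x)}}{2\alpha}\right).
\]
\end{proposition}

The post-processing map is supplied by the next lemma. It is in the spirit of Naor's average John theorem \cite{naor2021}, but we give a direct construction.

\begin{lemma}\label{lem:embedding}
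Let $\norm\cdot\le\abs\cdot$ be as above. There is an odd Borel map $\psi$ from $\R^m$ to the unit ball of a separable Hilbert space with the following property. Whenever $\norm z\ge4+2\log_2(1+\abs z)$, there is a unit vector $e_z$ such that
\[
\ip{\psi(z')}{e_z}\ge\frac13\qquad\text{for all }z'\text{ with }\norm{z'-z}\le1 .
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
Suppose that the conclusion fails at every $x$. Run $\M$ independently on $x$ and on $-x$, and set
\[
\mathcal N(x)=\psi\left(\frac{\M(x)-\M(-x)}{2\alpha}\right).
\]
This algorithm is $(2\epsilon_0,2\delta_0)$-private, and its mean is odd. By Theorem~\ref{thm:main}(a), there is a point $x$ with
\[
\norm{\E\mathcal N(x)}_2\le\tanh\epsilon_0+8\delta_0\sqrt n\le0.18 .
\]
Let $z=\Delta f(x)/(2\alpha)$. By \eqref{eq:accuracy}, the argument of $\psi$ is within $\norm\cdot$-distance $1$ of $z$ with probability at least $9/10$. Lemma~\ref{lem:embedding} applies to $z$ and gives
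\[
\ip{\E\mathcal N(x)}{e_z}\ge\frac9{10}\cdot\frac13-\frac1{10}=0.2,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
By John's theorem \cite{john1948}, there is an inner product norm with $\norm z\le\abs z\le\sqrt m\norm z$ for all $z$. Take $x$ from Proposition~\ref{prop:transfer}, and let $t=\norm{\Delta f(x)}/(2\alpha)$. Since $2\log_2(1+t)\le3+t/2$ for $t\ge0$,
\[
t\le4+\log_2m+2\log_2(1+t)\le7+\log_2m+\frac t2 .
\]
Thus $t\le2(7+\log_2m)$, which is the claim.
\end{proof}

\section{Uniformly Stable Algorithms}\label{sec:stable}

We now turn to deterministic maps. Privacy is not assumed in this section. It enters only in the proofs.

\begin{theorem}\label{thm:stable}
Let $f:Q_n\to\R^m$ have $\ell_2$-sensitivity at most $\beta>0$, and let $\sigma=10\beta\sqrt{10+\log n}$.
\begin{enumerate}
\item[(a)] There is a distribution $\nu$ on $Q_n$ such that, for every $u\in\R^m$ with $\norm u_2\le1$,
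\[
\E_{x\sim\nu}\exp\left(\frac{\abs{\ip u{\Delta f(x)}}}{3\sigma}\right)\le6 .
\]
If $f$ has $\ell_1$-sensitivity at most $\beta$, this holds with $\sigma=20\beta$.
\item[(b)] For every seminorm $\norm\cdot$ on $\R^m$,
\[
\min_{x\in Q_n}\norm{\Delta f(x)}\le80\,\sigma\log_2(4n+4)\,\E\norm G .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $Y=2\sigma G$. In the $\ell_1$ case, let $Y$ instead have independent Laplace coordinates of scale $\sigma=20\beta$. Since $\Delta f$ has sensitivity at most $2\beta$, the algorithm $\Delta f(x)+Y$ is $(\epsilon_0,\delta_0)$-private in both cases.

For $\norm u_2\le1$, the variable $\zeta=\ip uY/(6\sigma)$ is symmetric. In the Gaussian case $\E e^{2\zeta}\le e^{2/9}$, and in the Laplace case $\E e^{2\zeta}=\prod_a(1-u_a^2/9)^{-1}\le9/8$. Both bounds are below $5/4$, so $\E\sinh^2\zeta\le1/8$. For real $t$,
\[
\sinh(t+\zeta)-\sinh t=(\cosh\zeta-1)\sinh t+\sinh\zeta\cosh t .
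\]
The two terms are orthogonal by symmetry, and $(\cosh\zeta-1)^2\le\sinh^2\zeta$. Hence
\begin{equation}\label{eq:sinh}
\E\bigl(\sinh(t+\zeta)-\sinh t\bigr)^2\le\frac{1+2\sinh^2t}8 .
\end{equation}

Take vectors $u_1,\ldots,u_r$ in the unit ball and nonnegative weights $\pi_i$ with sum $1$. Define the odd maps
\[
\Psi(z)=\left(\sqrt{\pi_i}\,\sinh\frac{\ip{u_i}z}{6\sigma}\right)_{i=1}^r,
\qquad \psi(z)=\frac{\Psi(z)}{\norm{\Psi(z)}_2},
\]
with $\psi(z)=0$ when $\Psi(z)=0$. We claim that $\norm{\Psi(\Delta f(x))}_2\le1$ for some $x$.

Suppose not. Fix $x$, and write $a=\Psi(\Delta f(x))$ and $a'=\Psi(\Delta f(x)+Y)$. By \eqref{eq:sinh},
\[
\E\norm{a'-a}_2^2\le\frac{1+2\norm a_2^2}8\le\frac38\norm a_2^2 .
\]
If $a'\ne0$, the unit vectors in the directions of $a$ and $a'$ are within distance $2\norm{a'-a}_2/\norm a_2$ of each other. Therefore
\[
\ip{\psi(\Delta f(x)+Y)}{\frac a{\norm a_2}}\ge1-\frac{2\norm{a'-a}_2^2}{\norm a_2^2},
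\]
and this inequality also holds if $a'=0$. Taking expectations, we find that $\norm{\E\psi(\Delta f(x)+Y)}_2\ge1/4$ for every $x$. This mean is odd in $x$, so Theorem~\ref{thm:main}(a) bounds its smallest norm by $\tanh(\epsilon_0/2)+4\delta_0\sqrt n\le0.09$. The contradiction proves the claim.

By the claim and Lemma~\ref{lem:minimax}, there is a distribution $\nu$ with
\[
\E_{x\sim\nu}\sinh^2\frac{\ip u{\Delta f(x)}}{6\sigma}\le1\qquad\text{whenever }\norm u_2\le1 .
\]
Since $e^{2\abs t}\le2+4\sinh^2t$, part (a) follows.

For (b), we may assume that $\norm\cdot$ is a norm, by adding a small multiple of $\norm\cdot_2$ and passing to the limit. Let $w=\E\norm G$. By \eqref{eq:parameters} and Markov's inequality, $f(x)+\sigma G$ is $(\epsilon_0,\delta_0)$-private and satisfies \eqref{eq:accuracy} with $\alpha=20\sigma w$. Every $v$ in the dual unit ball satisfies $\sqrt{2/\pi}\norm v_2=\E\abs{\ip vG}\le w$. Thus $\abs z=2w\norm z_2$ dominates $\norm z$. Also,
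\[
\frac{\abs{\Delta f(x)}}{2\alpha}\le\frac{2wn\beta}{40\sigma w}\le n .
\]
Proposition~\ref{prop:transfer} gives a point with $\norm{\Delta f(x)}\le40\sigma w\,(4+2\log_2(1+n))$, which is the stated bound.
\end{proof}

\begin{corollary}\label{cor:komlos}
Under the assumptions of Theorem~\ref{thm:stable}, for any $u_1,\ldots,u_r$ in the Euclidean unit ball,
\[
\min_{x\in Q_n}\max_{i\le r}\abs{\ip{u_i}{\Delta f(x)}}\le3\sigma\log(6r).
\]
In particular, $\min_x\norm{\Delta f(x)}_\infty\le3\sigma\log(6m)$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:stable}(a), the sum $\sum_i\exp(\abs{\ip{u_i}{\Delta f(x)}}/(3\sigma))$ has mean at most $6r$ under $\nu$. It is therefore at most $6r$ at some point.
\end{proof}

For example, take $m$ set functions on $n$ elements with marginal values in $[-1,1]$. Suppose that adding an element to a set changes at most $d$ of them. Which ones change may depend on the set. Then $\beta=\sqrt d$, and some bipartition has discrepancy $O(\sqrt{d\log(2n)}\log(2m))$. For the sparse families of \cite{hmms2025}, at most $nd$ functions are nonconstant, so the dependence on $n$ is polylogarithmic.

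Euclidean sensitivity cannot be replaced by sensitivity in the maximum norm. If $\mathsf H$ is an $n\times n$ Hadamard matrix, each coordinate of $f(x)=\beta\mathsf Hx/2$ has sensitivity $\beta$, while $\norm{\Delta f(x)}_\infty\ge\beta\sqrt n$ for all $x$.

The usual proofs of uniform stability do provide Euclidean control, since they bound the change in the parameter vector \cite{be2002,hrs2016,llnt2017}. Suppose that $A_S\in\R^m$ and that $\norm{A_S-A_{S'}}_2\le\beta$ for neighboring samples. Let
\[
\ell(w,z)=\varphi\bigl(\ip w{\Phi(z)},z\bigr),
\]
where $\norm{\Phi(z)}_2\le1$ and $\varphi$ is $L'$-Lipschitz in its first argument. Then $A$ is $\gamma$-uniformly stable with $\gamma=L'\beta$. We assume no convexity, and the data need not be random.

\begin{corollary}\label{cor:learning}
Fix any $n$ pairs of records. Write $g(x,z)=\ell(A_{S_x},z)-\ell(A_{S_{-x}},z)$ and $\gamma_n=30\gamma\sqrt{10+\log n}$.
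\begin{enumerate}
\item[(a)] There is a distribution $\nu$ on the splits such that $\norm{g(\cdot,z)}_{L_p(\nu)}\le p\gamma_n$ for every test point $z$ and every $p\ge2$.
\item[(b)] There is a split $x$ such that $\abs{g(x,z)}\le\gamma_n\log(12n)$ for each of the $2n$ records $z$.
\item[(c)] There is a split $x$ such that $\sup_z\abs{g(x,z)}\le27\gamma_n\log_2(4n+4)\,\E\sup_z\abs{\ip G{\Phi(z)}}$.
\end{enumerate}
\end{corollary}

\begin{proof}
Let $f(x)=A_{S_x}$. Then $\abs{g(x,z)}\le L'\abs{\ip{\Phi(z)}{\Delta f(x)}}$ and $\gamma_n=3L'\sigma$. Part (a) follows from Theorem~\ref{thm:stable}(a), because $\abs t^p\le(p/e)^pe^{\abs t}$ and $6^{1/p}\le e$ for $p\ge2$. Part (b) is Corollary~\ref{cor:komlos} with $r=2n$. Part (c) is Theorem~\ref{thm:stable}(b) for the seminorm $w\mapsto\sup_z\abs{\ip w{\Phi(z)}}$.
\end{proof}

In part (b), each record is a training point for one of the two predictors and a test point for the other. Its training loss and its test loss therefore differ by $O(\gamma\log^{3/2}(2n))$. This holds for all records at once, without averaging over them and in any dimension.

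\begin{thebibliography}{99}
\small

\bibitem{abkrt2021} S.~Aaronson, S.~Ben-David, R.~Kothari, S.~Rao, and A.~Tal. Degree vs.\ approximate degree and quantum implications of Huang's sensitivity theorem. In \emph{STOC}, 2021.

\bibitem{abs1964} M.~F. Atiyah, R.~Bott, and A.~Shapiro. Clifford modules. \emph{Topology}, 3 (suppl.~1), 1964.

\bibitem{arw2026} T.~R. Avila, L.~Rohwedder, and L.~Wennmann. Non-additive discrepancy: coverage functions in a Beck--Fiala setting. arXiv:2602.09948, 2026.

\bibitem{ban1998} W.~Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures \& Algorithms}, 12(4), 1998.

\bibitem{bdgl2019} N.~Bansal, D.~Dadush, S.~Garg, and S.~Lovett. The Gram--Schmidt walk: a cure for the Banaszczyk blues. \emph{Theory of Computing}, 15(21), 2019.

\bibitem{be2002} O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{Journal of Machine Learning Research}, 2, 2002.

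\bibitem{bkz2020} O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy. Sharper bounds for uniformly stable algorithms. In \emph{COLT}, 2020.

\bibitem{ccmy2024} Z.~Chase, B.~Chornomaz, S.~Moran, and A.~Yehudayoff. Local Borsuk--Ulam, stability, and replicability. In \emph{STOC}, 2024.

\bibitem{dew2026} P.~Dewasurendra. The sharp tail of uniform stability. arXiv:2608.24098, 2026.

\bibitem{df2025} M.~Dupr\'e la Tour and K.~Fujii. Discrepancy and fair division for non-additive valuations. arXiv:2509.16802, 2025.

\bibitem{dmns2006} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{dr2014} C.~Dwork and A.~Roth. The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 9(3--4), 2014.

\bibitem{fv2019} V.~Feldman and J.~Vondr\'ak. High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In \emph{COLT}, 2019.

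\bibitem{gl1980} M.~Gromov and H.~B. Lawson. Spin and scalar curvature in the presence of a fundamental group.~I. \emph{Annals of Mathematics}, 111, 1980.

\bibitem{gfl2026} S.~Guo, E.~X. Fang, and J.~Lu. Vector balancing via directional total variation. arXiv:2609.11189, 2026.

\bibitem{hrs2016} M.~Hardt, B.~Recht, and Y.~Singer. Train faster, generalize better: stability of stochastic gradient descent. In \emph{ICML}, 2016.

\bibitem{hmms2025} A.~Hollender, P.~Manurangsi, R.~Meka, and W.~Suksompong. Discrepancy beyond additive functions with applications to fair division. arXiv:2509.09252, 2025.

\bibitem{huang2019} H.~Huang. Induced subgraphs of hypercubes and a proof of the sensitivity conjecture. \emph{Annals of Mathematics}, 190, 2019.

\bibitem{john1948} F.~John. Extremum problems with inequalities as subsidiary conditions. In \emph{Studies and Essays Presented to R.~Courant}. Interscience, 1948.

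\bibitem{llnt2017} T.~Liu, G.~Lugosi, G.~Neu, and D.~Tao. Algorithmic stability and hypothesis complexity. In \emph{ICML}, 2017.

\bibitem{lp1998} F.~Lust-Piquard. Riesz transforms associated with the number operator on the Walsh system and the fermions. \emph{Journal of Functional Analysis}, 155, 1998.

\bibitem{mn2012} S.~Muthukrishnan and A.~Nikolov. Optimal private halfspace counting via discrepancy. In \emph{STOC}, 2012.

\bibitem{naor2021} A.~Naor. An average John theorem. \emph{Geometry \& Topology}, 25, 2021.

\bibitem{nn2026} T.~Nguyen-Cung and B.~T. Nguyen. Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

\bibitem{nn2026b} T.~Nguyen-Cung and B.~T. Nguyen. Algorithmic stability I: concentration in Hilbert space. arXiv:2611.39677, 2026.

\bibitem{ntz2013} A.~Nikolov, K.~Talwar, and L.~Zhang. The geometry of differential privacy: the sparse and approximate cases. In \emph{STOC}, 2013.

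\end{thebibliography}

\appendix
\section{Proofs of Lemmas}

\subsection{Proof of Lemma~\ref{lem:minimax}}
\begin{proof}
For $g\in\mathcal G$, the distributions $\nu$ with $\E_\nu g\le a$ form a closed subset of the probability simplex on $Q_n$. By the hypothesis and von Neumann's minimax theorem, any finitely many of these sets have a common point. The simplex is compact, so all of them do.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:winding}}
\begin{proof}
Write $T=\sum_j\xi_jT_j$ and $\Gamma=T_1\cdots T_N$. Then $\Gamma^2=\pm I$, and $\Gamma$ anticommutes with each $T_j$ because $N$ is even.

Suppose that $M=(1-s)T+sB$ is invertible on the whole cylinder $S^{N-1}\times[0,1]$. Consider the matrix-valued one-form $\Theta=M^{-1}\mathrm dM$. Products of forms below combine matrix multiplication with the wedge product. Both $M^{-1}$ and $\mathrm dM$ anticommute with $\Gamma$, so $\Theta$ commutes with $\Gamma$.

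From $\mathrm d\Theta=-\Theta^2$ we get $\mathrm d(\Theta^2)=0$. Since $N-1$ is odd, $\mathrm d(\Theta^{N-1})=-\Theta^N$. Moving the last factor around the trace, past $N-1$ one-forms, gives
\[
\tr(\Gamma\Theta^N)=(-1)^{N-1}\tr(\Theta\Gamma\Theta^{N-1})=-\tr(\Gamma\Theta^N).
\]
So this trace vanishes, and the form $\tr(\Gamma\Theta^{N-1})$ is closed. By Stokes' theorem, its integrals over the spheres $s=0$ and $s=1$ are equal. The integral at $s=1$ is zero, because $M=B$ is constant there.

At $s=0$ we have $M=T$ and $T^2=I$. On this sphere, therefore, $T\,\mathrm dT=-\mathrm dT\,T$. Hence $\Theta=T\,\mathrm dT$, $\Theta^2=-(\mathrm dT)^2$, and $\Theta^{N-1}=\pm T(\mathrm dT)^{N-1}$. The last expression extends polynomially to the unit ball $\mathbb B\subset\R^N$, where
\[
(\mathrm dT)^N=N!\,\Gamma\,\mathrm d\xi_1\wedge\cdots\wedge\mathrm d\xi_N .
\]
A second application of Stokes' theorem gives
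\[
\int_{S^{N-1}}\tr(\Gamma\Theta^{N-1})
=\pm\int_{\mathbb B}\tr\bigl(\Gamma(\mathrm dT)^N\bigr)
=\pm N!\,\operatorname{vol}(\mathbb B)\,\tr(\Gamma^2)\ne0,
\]
a contradiction.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:commutator}}
\begin{proof}
The commutator acts by
\[
([T,p]\omega)(x)=\sum_j\xi_j\bigl(p(x^{(j)})-p(x)\bigr)c_j\,\omega(x^{(j)}).
\]
If $\epsilon=0$, take $H=0$ and $\rho(x,x')=p(x')-p(x)$.

For $\epsilon>0$ we use a triangle wave, as in M.~Riesz's classical proof of Bernstein's inequality. A related bound on entrywise multipliers appears in \cite{abkrt2021}. Let
\[
\Lambda(s)=\frac{8\epsilon}{\pi^2}\sum_{k\ge0}\frac{(-1)^k}{(2k+1)^2}\sin\frac{(2k+1)\pi s}{2\epsilon}.
\]
This function is odd, $4\epsilon$-periodic, and $1$-Lipschitz, and it equals $s$ on $[-\epsilon,\epsilon]$. The absolute values of its Fourier coefficients sum to $\epsilon$. This sum is a submultiplicative norm, so the power series of $\sinh$ gives
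\[
h(s):=2\sinh\frac{\Lambda(s)}2=\sum_{k\in\mathbb Z}a_ke^{\mathrm ik\pi s/(2\epsilon)},
\qquad\sum_k\abs{a_k}\le2\sinh(\epsilon/2).
\]

Let $q(x)=\log p(x)$ where $p(x)>0$, and let $q(x)=0$ elsewhere. Let $U$ be the unitary operator of multiplication by $e^{\mathrm i\pi q/(2\epsilon)}$, and set
\[
H=\sum_{k\in\mathbb Z}a_kU^{-k}TU^k .
\]
Since $\norm T_{\op}=1$, we have $\norm H_{\op}\le2\sinh(\epsilon/2)$. Also,
\[
(H\omega)(x)=\sum_j\xi_j\,h\bigl(q(x^{(j)})-q(x)\bigr)\,c_j\,\omega(x^{(j)}).
\]
The decomposition therefore holds with
\[
\rho(x,x')=p(x')-p(x)-\sqrt{p(x)p(x')}\;h\bigl(q(x')-q(x)\bigr),
\]
and these formulas are Borel in $p$.

It remains to prove \eqref{eq:rho}. As $\rho$ is antisymmetric, we may assume that $p(x')\ge p(x)$. If $p(x)=0$, then $\rho(x,x')=p(x')$ and the bound holds. Otherwise put $s=\log(p(x')/p(x))\ge0$, so that
\[
\rho(x,x')=2\sqrt{p(x)p(x')}\left(\sinh\frac s2-\sinh\frac{\Lambda(s)}2\right).
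\]
This vanishes for $s\le\epsilon$. For $s>\epsilon$, the Lipschitz property and $\Lambda(\epsilon)=\epsilon$ give $2\epsilon-s\le\Lambda(s)\le s$. Hence
\[
0\le\rho(x,x')\le2\sqrt{p(x)p(x')}\left(\sinh\frac s2+\sinh\Bigl(\frac s2-\epsilon\Bigr)\right)
=(1+e^{-\epsilon})\bigl(p(x')-e^\epsilon p(x)\bigr),
\]
which implies \eqref{eq:rho}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:embedding}}
\begin{proof}
In this proof, $\R^m$ carries the inner product that induces $\abs\cdot$. Let $\mathcal K$ be the closed unit ball of $\norm\cdot$. For an integer $s\ge0$, let $r_s(z)$ be the point of $z+s\mathcal K$ that minimizes $\abs\cdot$. The map $r_s$ is odd and continuous, and $r_s(z)=0$ when $s\ge\norm z$. Define
\[
\Psi(z)=\bigl(2^{s/2}r_s(z)\bigr)_{s\ge1}\in\ell_2(\R^m),
\qquad\psi(z)=\frac{\Psi(z)}{\norm{\Psi(z)}_2},
\]
with $\psi(z)=0$ when $\Psi(z)=0$.

Fix $z$ with $\norm z\ge4+2\log_2(1+\abs z)$, and consider the shifted sequence
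\[
v=\bigl(2^{s/2}r_{s+1}(z)\bigr)_{s\ge1}.
\]
For $s=\lfloor\norm z\rfloor-2\ge2$, we have $\abs{r_{s+1}(z)}\ge\norm{r_{s+1}(z)}\ge\norm z-(s+1)\ge1$. Therefore
\begin{equation}\label{eq:v-large}
\norm v_2^2\ge2^{\norm z-3}\ge2(1+\abs z)^2 .
\end{equation}

Now let $\norm{z'-z}\le1$. For every $s\ge1$,
\[
z+(s-1)\mathcal K\subseteq z'+s\mathcal K\subseteq z+(s+1)\mathcal K .
\]
By the second inclusion, $r_s(z')$ belongs to a convex set whose point of least norm is $r_{s+1}(z)$. Thus $\ip{r_s(z')}{r_{s+1}(z)}\ge\abs{r_{s+1}(z)}^2$. Summing with weights $2^s$ gives
\[
\ip{\Psi(z')}v\ge\norm v_2^2>0 .
\]
By the first inclusion, $\abs{r_s(z')}\le\abs{r_{s-1}(z)}$. Since $\abs{r_1(z)}\le\abs{r_0(z)}=\abs z$, inequality \eqref{eq:v-large} yields
\[
\norm{\Psi(z')}_2^2\le\sum_{s\ge1}2^s\abs{r_{s-1}(z)}^2\le6\abs z^2+4\norm v_2^2\le7\norm v_2^2 .
\]
Taking $e_z=v/\norm v_2$, we conclude that $\ip{\psi(z')}{e_z}\ge1/\sqrt7\ge1/3$.
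\end{proof}

\end{document}
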